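# Constant Skew-Symmetric Drift Accelerates Langevin Dynamics from the Largest to the Median Variance of a Log-Concave Target

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constant skew-symmetric perturbation never decreases the spectral gap of Langevin dynamics (LD). The best possible gain is known for Gaussian targets, but little is known about its size for other targets. We study this question for smooth, strictly log-concave targets. The relaxation time of LD is at least the largest eigenvalue of the covariance matrix. We prove that a suitable constant skew matrix, acting on a single chain, reduces it to the *median* eigenvalue, up to logarithmic factors. We also obtain the geometric mean of the eigenvalues up to a universal constant. These bounds hold in $\chi^2$ divergence at all times, have a universal prefactor, and involve no curvature or smoothness constant. Finally, we show that no eigenvalue below the median can take its place, even if the skew matrix is adapted to the target. In particular, the optimal Gaussian estimate does not extend to log-concave targets in any dimension $d\ge3$.

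**Keywords:** Markov Chain Monte Carlo; Langevin dynamics; non-reversible dynamics; log-concave measures; symmetrization

## 1. Introduction

Bayesian inference often requires samples from a posterior that is narrow in some directions and wide in others. Langevin dynamics (LD) is slow on such a distribution because it must cross the widest direction by diffusion. Skew acceleration adds the drift $-\alpha J\nabla U$, where $U$ is the potential and $J$ is a constant skew-symmetric matrix. This drift preserves the target and needs no further gradient evaluation.

The main theorem of Futami, Iwata, Ueda and Sato [1], in the line of [2], says that the resulting rate $m(\alpha)$ is at least the rate $m_0$ of LD. They quantify the gain through an expansion for small $\alpha$, which does not tell us whether a large gain is possible. For a Gaussian target with covariance $\Sigma$, Lelièvre, Nier and Pavliotis [3] answered this question: the optimal rate is $\operatorname{tr}(\Sigma^{-1})/d$. Their argument uses the linearity of the drift.

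This paper treats log-concave targets. Write $\sigma_1^2\le\dots\le\sigma_d^2$ for the eigenvalues of $\Sigma$. Linear test functions show that $m_0\le\sigma_d^{-2}$.

**Contribution 1:** For every strictly convex potential in the class considered in [1], some constant skew matrix achieves the rate $\sigma_{\lceil d/2\rceil}^{-2}$ up to logarithmic factors (Theorem 1). The bound depends only on the covariance. It therefore also covers targets for which lower bounds on the Hessian say nothing, such as nearly uniform distributions on thin convex bodies.

**Contribution 2:** The index $\lceil d/2\rceil$ is optimal. For each $k<d/2$, we construct targets on which every skew matrix misses the rate $\sigma_k^{-2}$ by a power of the condition number (Theorem 2).

**Notations:** We take $d\ge2$ and set $p=\lfloor d/2\rfloor$, $n=\lceil d/2\rceil$ and $\kappa=\sigma_d^2/\sigma_n^2$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $C_d$ may depend on $d$. Expectations, the inner product $(f,g)=\mathbb E[f\bar g]$ and the norms $\|\cdot\|_j$ refer to the target $\pi$ unless otherwise indicated.

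## 2. Preliminaries

### 2.1. Skew Langevin Dynamics

For $d\pi\propto e^{-\beta U}dz$, skew LD (S-LD) is
$$dX_t=-(I+\alpha J)\nabla U(X_t)\,dt+\sqrt{2\beta^{-1}}\,dw_t,\qquad J^\top=-J,\quad \|J\|_{\rm op}\le1. \tag{1}$$
We denote its law at time $t$ by $\mu_t$. We set $\beta=1$; the general case follows by replacing $U$ with $\beta U$ and $t$ with $t/\beta$.

Let $\mathcal E(f,g)=\mathbb E[\nabla f\cdot\nabla\bar g]$ and $\mathcal E(f)=\mathcal E(f,f)$. The generator $\mathcal L_\alpha$ of the semigroup $P_t$ is associated with a closed sectorial form on the complex Sobolev space $H^1(\pi)$:
$$(-\mathcal L_\alpha f,g)=\mathcal E(f,g)+\alpha\,\mathbb E[\nabla f\cdot J\nabla\bar g]. \tag{2}$$

### 2.2. Convergence Speed

We write $m(\alpha)$ for the spectral gap of $\mathcal L_\alpha$, and $m_0=m(0)$. We say that S-LD has *rate $\rho$ with prefactor $K$* if
$$\chi^2(\mu_t\|\pi)\le Ke^{-2\rho t}\chi^2(\mu_0\|\pi)\quad\text{for all }\mu_0\text{ and }t\ge0. \tag{3}$$
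This implies $m(\alpha)\ge\rho$. A rate $\rho>m_0$ requires $K>1$, because the derivative of the left side at $t=0$ does not depend on $J$.

Let $\Psi$ be the infimum of $\|(\mathcal L_\alpha+i\omega)f\|_2$ over real $\omega$ and mean-zero unit vectors $f$ in the domain. Wei's theorem for contraction semigroups on Hilbert spaces ([5], Theorem 1.3; see also [6], Theorem 11) gives $\|P_t\|\le5e^{-\Psi t}$ on mean-zero functions. By duality, (3) holds with $\rho=\Psi$ and $K=25$.

## 3. Theoretical Analysis of Skew Acceleration

In this section, we state the main theorem, describe the skew matrix, and reduce the proof to three propositions.

### 3.1. Acceleration Characterized by the Covariance

**Assumption 1.** *(Smoothness and dissipativity) $U$ is $C^2$, $\nabla U$ is Lipschitz, and $z\cdot\nabla U(z)\ge m|z|^2-b$ for some $m>0$ and $b\ge0$.*

**Assumption 2.** *(Convexity) $U$ is strictly convex.*

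The first assumption comes from [1]. None of its constants enters our bounds. Define
$$\Lambda_a=\sigma_n^2(\log d)^5\log(d\kappa),\qquad \Lambda_b=d^2(\sigma_1\cdots\sigma_n)^{2/n},\qquad \Lambda_c=(\sigma_1\cdots\sigma_d)^{2/d}.$$

**Theorem 1.** *Under Assumptions 1 and 2, there are $\alpha>0$ and a constant skew matrix $J$ with $\|J\|_{\rm op}=1$ such that, for all $\mu_0$ and $t\ge0$,*
$$\chi^2(\mu_t\|\pi)\le25\exp\Big(-\frac{2ct}{\min\{\Lambda_a,\Lambda_b,\Lambda_c\}}\Big)\,\chi^2(\mu_0\|\pi). \tag{4}$$

The first bound strengthens $m(\alpha)\ge m_0$ to
$$m(\alpha)\ge\frac{c\,\kappa}{(\log d)^5\log(d\kappa)}\,m_0 .$$
The rate $1/\Lambda_a$ is optimal up to logarithms: by [3], a Gaussian with $\sigma_1=\dots=\sigma_n$ has $m(\alpha)\le\sigma_n^{-2}$ for all $\alpha,J$. The second bound does not depend on the $p$ largest variances at all. The third loses no factor depending on the dimension, and it is the only one that uses the recent Kannan–Lovász–Simonovits (KLS) theorem [4].

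**Remark 1.** The strength $\alpha$ is obtained by compactness and depends on $U$; we give no upper bound on it. A large gain does require a large strength, since (3) implies $\rho\le(1+\alpha^2)m_0\log(4K)$ (Appendix G.1).

### 3.2. Choosing $J$

Consider orthonormal coordinates $z=(z_1,\dots,z_n)$, where $z_k=(x_k,y_k)$ for $k\le p$, and $z_n=y_n$ if $d$ is odd. We call them a *$\sigma$-frame* if there are centered functions
$$\ell_k=y_k+\text{an affine function of }z_{>k}\qquad(k\le n)$$
with $\operatorname{Cov}(\ell_1,\dots,\ell_n)\preceq\sigma^2I$.

**Lemma 1.** *There is a $\sigma$-frame of each of the following types.*

- *(a) $\sigma=\sigma_n$, and $\|\ell_k\|_j\le C\sigma\sqrt j\,(\log d)^2$ for all $k$ and all integers $1\le j\le2d$.*
- *(b) $\sigma=(\sigma_1\cdots\sigma_n)^{1/n}$.*
- *(c) $\sigma=(\sigma_1\cdots\sigma_d)^{1/d}$, and for each $k\le p$ there is $\ell_k'=x_k+$ an affine function of $(y_k,z_{>k})$ with $\|\ell'_k\|_2=\sigma$.*

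See Appendix B for the proof. Given a frame, we take $\alpha J$ block diagonal, with blocks
$$\begin{pmatrix}0&a_k\\-a_k&0\end{pmatrix},\qquad k=1,\dots,p, \tag{5}$$
and a final zero if $d$ is odd. The scales will be separated: $a_1\gg a_2\gg\dots\gg a_p\gg1$. The last term of (2) becomes $\sum_ka_kb_k(f,g)$, where
$$b_k(f,g)=\mathbb E[\nabla_{z_k}f\wedge\nabla_{z_k}\bar g],\qquad u\wedge v=u_1v_2-u_2v_1 .$$

### 3.3. Skew Acceleration from Symmetrization

The fastest motion follows the convex level curves of $U$ in the first plane, and conserves the area they enclose. Averaging over it replaces $U$ by its Schwarz symmetrization in that plane, which is again convex. The second plane can then be treated in the same way, and so on.

Precisely, let $\Omega_k=(0,\infty)^k\times\mathbb R^{d-2k}$, with coordinates $(r_{\le k},z_{>k})$, and let $h_0=U$. At step $k\le p$, write $\xi=(r_{<k},z_{>k})$ and define
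$$A(\xi,E)=\operatorname{area}\{z_k:h_{k-1}(\xi,z_k)\le E\},\qquad R_k=\sqrt{A(\xi,h_{k-1})},\qquad \Phi_k(\xi,z_k)=(\xi,R_k).$$
Define $h_k$ on $\Omega_k$ by $A(\xi,h_k(\xi,r_k))=r_k^2$, so that $h_k\circ\Phi_k=h_{k-1}$. The fibers of $\Phi_k$ are the closed orbits of
$$\mathcal A_k=(\partial_{y_k}h_{k-1})\,\partial_{x_k}-(\partial_{x_k}h_{k-1})\,\partial_{y_k}.$$
Appendix C justifies this construction.

Let $\mathcal F_k$ be the $\sigma$-field generated by $\Phi_k\circ\dots\circ\Phi_1$. Let $\mathcal V_k$ be the closed subspace of $\mathcal F_k$-measurable functions in $\mathcal V_0=H^1(\pi)$. For $f\in\mathcal V_k$, we denote the corresponding function on $\Omega_k$ by $F_k$. We call $f$ *rotating at level $k$* if $f\in\mathcal V_{k-1}$ and $\mathcal A_kF_{k-1}=i\omega F_{k-1}$ for a real $\omega\ne0$.

Only two kinds of functions can obstruct fast convergence.

**Proposition 1.** *Let $\gamma>0$. Suppose that $\mathcal E(f)>\gamma$ for every mean-zero unit vector $f$ such that $|f|\in\mathcal V_p$ and $f$ either belongs to $\mathcal V_p$ or is rotating. Then $\Psi\ge\gamma$ for some $a_1,\dots,a_p>0$.*

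The next two propositions control them.

**Proposition 2.** *Take a frame from Lemma 1, and let $\Lambda$ be the corresponding one of $\Lambda_a,\Lambda_b,\Lambda_c$. Then $\operatorname{Var}f\le C\Lambda\,\mathcal E(f)$ for all $f\in\mathcal V_p$.*

**Proposition 3.** *In a $\sigma$-frame, every rotating $f$ satisfies $\|f\|_2^2\le C\big(\operatorname{Var}|f|+\sigma^2\mathcal E(f)\big)$.*

The proofs are in Appendices D, E and F.

**Proof of Theorem 1.** Choose the frame with the smallest $\Lambda$. We have $\sigma^2\le C\Lambda$ and $\mathcal E(|f|)\le\mathcal E(f)$. Propositions 2 and 3 therefore give $1\le C\Lambda\,\mathcal E(f)$ for every $f$ considered in Proposition 1. Hence $\Psi\ge c/\Lambda$ for some matrix (5), and Wei's theorem gives (4). □

## 4. The Limit of Skew Acceleration

For a Gaussian, one narrow direction is enough. The optimal rate is at least $1/(d\sigma_1^2)$, and it is attained with a prefactor polynomial in the condition number [3]. For $d=2$, Theorem 1 extends this rate to all our targets, up to a constant. In higher dimensions, half of the directions really must be narrow.

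**Theorem 2.** *Let $1\le k<d/2$ and $\eta=1/(2d^3+1)$. For every sufficiently large $\tau$, there is a smooth potential satisfying Assumptions 1 and 2 with the following properties.*

1. *The numbers $\sigma_1^2,\dots,\sigma_k^2$ and $\sigma_{k+1}^2/\tau,\dots,\sigma_d^2/\tau$ lie in $[1/C_d,C_d]$.*
2. *For every $\alpha$ and every constant skew matrix $J$, the estimate (3) implies $\rho\le C_d\,\tau^{-\eta}\log(4K)$.*

The proof is in Appendix G. Thus, even with a prefactor polynomial in the condition number, $\sigma_n$ cannot be replaced by $\sigma_k$ at the cost of logarithms and a constant depending on $d$. The potential has finitely many shells of different eccentricities. Every $J$ has, in one of these shells, a family of orbits on which the noise in the narrow directions has almost no effect.

## 5. Related Work

### 5.1. Relation to Non-Reversible Methods

The comparison $m(\alpha)\ge m_0$ goes back to [2]. Quantitative studies of constant skew matrices include the Gaussian optimum [3], the behavior near minima and saddle points [1,7], and the optimization of the discretized algorithm [8]. Theorem 1 gives a global bound for nonlinear drifts in terms of the covariance alone. Unlike [1], it requires convexity.

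Large gains are also known for other dynamics, such as specially designed mixing flows [9] and underdamped LD [6,10]. Here the process is exactly (1), with no auxiliary variables. For $J=0$, the KLS theorem [4] shows that $m_0$ is of order $\sigma_d^{-2}$.

### 5.2. Relation to Averaging and Convexity Methods

The principle that a strong drift selects the $H^1$ eigenfunctions of its flow is due to Constantin et al. [11] and Franke et al. [12]; see also [13]. Proposition 1 is an iterated version that also keeps track of $|f|$. Averaging over planar orbits and the adiabatic invariance of area are classical [14,15]. The power change of variables in Appendix E.3 follows the use of product metrics by Kolesnikov and Milman [16]. Deriving sub-Gaussian directions from mean-width bounds is the method of Brazitikos and Hioni [17]. The main new steps are the covariance estimates in Propositions 2 and 3 and the construction in Theorem 2.

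## 6. Conclusions

For log-concave targets, a constant skew matrix removes the influence of the wider half of the covariance spectrum, and in general it cannot remove more. The results concern continuous time. Bounding the required strength $\alpha$, and hence the cost of discretization, remains open, as does the removal of the logarithms in $\Lambda_a$.

## Appendix A. Additional Background

We use the following known results.

**(F1)** Under a log-concave measure, every affine $\ell$ satisfies $\|\ell\|_j\le Cj\|\ell\|_2$ for $j\ge1$ (Borell's lemma; see [18]).

**(F2)** If $Y\in\mathbb R^n$ is centered and log-concave with $\operatorname{Cov}Y\preceq\sigma^2I$, then for $1\le j\le4n$ the average of $\|\theta\cdot Y\|_j$ over unit vectors $\theta$ is at most $C\sigma\sqrt j\log^2(1+n)$ ([18], Theorem 1.3 and (2.8)).

**(F3)** Every invertible real $s\times s$ matrix $G$ equals $QRP^\top$, with $Q,P$ orthogonal and $R$ upper triangular with all diagonal entries $|\det G|^{1/s}$ [19].

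**(F4)** Let $\mu\propto e^{-V}$ on an open convex set, with $V\in C^2$ and $\nabla^2V\succ0$. Then $\operatorname{Var}_\mu F\le\int\nabla F^\top(\nabla^2V)^{-1}\nabla F\,d\mu$ [20]. If $\nabla^2V\succeq I$, then $\mu(|F-\int Fd\mu|\ge s)\le2e^{-s^2/2}$ for 1-Lipschitz $F$ [21].

**(F5)** Let $\mu$ be log-concave. Suppose that each 1-Lipschitz $F$ has a constant $c_F$ with $\mu(|F-c_F|\ge s)\le2e^{-s^2/4}$ for all $s>0$. Then sets of measure $v\le1/2$ have boundary measure at least $cv\sqrt{\log(1/v)}$ ([22], Theorem 1.1).

**(F6)** A log-concave $\mu$ satisfies $\operatorname{Var}_\mu F\le C\|\operatorname{Cov}\mu\|_{\rm op}\int|\nabla F|^2d\mu$ [4].

The functional inequalities, including the coarea form of (F5), extend to locally Sobolev functions on the interior of the support by truncation, dilation and mollification.

We also use that $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Indeed, dissipativity and integration by parts give $m\mathbb E[|z|^2f^2]\le\mathbb E[(d+b)f^2+2fz\cdot\nabla f]$ for real test functions $f$. This controls the tails, and Rellich's theorem applies on balls.

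## Appendix B. Proof of Lemma 1

Let $Y$ be the centered projection of $z$ onto the span of the $n$ eigenvectors of smallest variance. In (a) and (b), the $y_k$ are orthonormal coordinates on this span and the $x_k$ are orthonormal coordinates on its complement.

**(a)** By (F1), $\theta\mapsto\|\theta\cdot Y\|_j$ is $Cj\sigma$-Lipschitz. By concentration on the sphere, it exceeds its mean by more than $Cj\sigma\sqrt{(\log d)/n}$ with probability less than $1/(2dn)$. For $j\le2d$, this deviation is at most $C\sigma\sqrt{j\log d}$. Apply (F2) and a union bound over $j\le2d$ and the $n$ vectors of a random orthonormal basis. Take $\ell_k=y_k-\mathbb Ey_k$.

**(b)** Apply (F3) to $(\operatorname{Cov}Y)^{1/2}$. In the coordinates given by $Q$, the covariance is $RR^\top$. Then $\ell=\sigma R^{-1}(y-\mathbb Ey)$ has covariance $\sigma^2I$, and $\sigma R^{-1}$ is upper triangular with unit diagonal.

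**(c)** Apply the same argument to $\Sigma^{1/2}$, with the coordinates ordered as $x_1,y_1,x_2,y_2,\dots$. □

## Appendix C. Properties of the Symmetrization

### C.1. The Reduced Potentials

We show by induction that $h_k$ is $C^2$, convex, strictly convex in $z_{>k}$, and increasing in each $r_j$. We also show that every point of $\Omega_k$ is the image of a point of $\mathbb R^d$ with the same $z_{>k}$ and the same potential. In particular, the sublevel sets of $h_k$ are bounded in $z_{>k}$.

Assume these properties for $h=h_{k-1}$. For $E>\min h(\xi,\cdot)$, the level set is a closed convex curve on which $\nabla_{z_k}h\neq0$. Polar coordinates about an interior point and the implicit function theorem show that $A$ is $C^2$ there. Let $T=\oint ds/|\nabla_{z_k}h|$ be the period of the orbit, and let $\langle\cdot\rangle$ denote the time average over it. The first variation of area gives
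$$\partial_EA=T,\qquad\nabla_\xi A=-T\langle\nabla_\xi h\rangle. \tag{A1}$$
Since $A(\xi,\cdot)$ increases from $0$ to $\infty$, the function $h_k$ is well defined and $C^2$. It satisfies $\partial_{r_k}h_k=2r_k/T$ and $\nabla_\xi h_k=\langle\nabla_\xi h\rangle$, which proves monotonicity.

A convex combination of the planar sublevel sets at $(\xi,E)$ and $(\xi',E')$ lies in the sublevel set at the same combination of these parameters. The Brunn–Minkowski inequality then shows that $h_k$ is convex. If $\xi\ne\xi'$ differ only in $z_{>k}$, strict convexity and compactness allow a strictly smaller level. Hence $h_k$ is strictly convex in $z_{>k}$.

Off the closed null set $\{\nabla_{z_k}h=0\}$, the map $\Phi_k$ is a proper $C^2$ submersion onto $\Omega_k$. This completes the induction.

In terms of energy and orbit time, $dz_k=dE\,dt$ and $T\,dE=2r_k\,dr_k$. Therefore the image of $\pi$ on $\Omega_k$ is
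$$d\nu_k\propto r_1\cdots r_k\,e^{-h_k}\,dr_{\le k}\,dz_{>k},$$
and $\langle\cdot\rangle$ is conditional expectation from $\mathcal F_{k-1}$ to $\mathcal F_k$.

By (A1), $2R_k\nabla_\xi R_k=T(\nabla_\xi h-\langle\nabla_\xi h\rangle)$ and $2R_k\nabla_{z_k}R_k=T\nabla_{z_k}h$. Consequently,
$$\langle\nabla_\xi R_k\rangle=0,\qquad\langle\ell_k\,\partial_{y_k}R_k\rangle=\frac{R_k}2,\qquad\langle|\nabla_{z_k}R_k|\rangle=\frac{\text{perimeter}}{2R_k}\ge1. \tag{A2}$$
The second identity is the divergence theorem, since $\ell_k-y_k$ is constant on the plane. The last inequality follows from planar isoperimetry.

### C.2. Derivatives and Forms

If $f\in\mathcal V_k$, then $F_k\in H^1_{\rm loc}(\Omega_k)$, because the maps are submersions. The chain rule reads
$$\nabla_\xi F_{k-1}=\nabla_\xi F_k+\partial_{r_k}F_k\,\nabla_\xi R_k,\qquad\nabla_{z_k}F_{k-1}=\partial_{r_k}F_k\,\nabla_{z_k}R_k. \tag{A3}$$
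By (A2), $\nabla_\xi F_k=\langle\nabla_\xi F_{k-1}\rangle$. Iterating gives
$$\nabla_{z_j}F_k=\mathbb E[\nabla_{z_j}f\mid\mathcal F_k]\qquad(j>k). \tag{A4}$$

**Lemma A1.** *Let $f\in\mathcal V_p$ and $F=F_p$. Put $v_k=\mathbb E[\ell_k^2\mid\mathcal F_p]$ and $\Gamma_k=\mathbb E[|\nabla_{z_k}f|^2\mid\mathcal F_p]$. For $k\le p$,*
$$|r_k\partial_{r_k}F|^2\le4v_k\Gamma_k,\qquad|\partial_{r_k}F|^2\le\Gamma_k .$$
*If $d$ is odd, also $|\partial_{y_n}F|^2\le\Gamma_n$.*

**Proof.** Equations (A2)–(A4) give
$$r_k\partial_{r_k}F_k=2\,\mathbb E[\ell_k\partial_{y_k}f\mid\mathcal F_k],\qquad|\partial_{r_k}F_k|\le\mathbb E[|\nabla_{z_k}f|\mid\mathcal F_k].$$
At all later steps $r_k$ is a component of $\xi$, so $\partial_{r_k}F=\mathbb E[\partial_{r_k}F_k\mid\mathcal F_p]$. Now apply the conditional Cauchy–Schwarz inequality. The last claim follows from (A4). □

**Lemma A2.** *Let $f\in\mathcal V_{k-1}$.*

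1. *$b_k(f,g)=0$ for all $g\in\mathcal V_k$.*
2. *For real $\omega$, the equation $\mathcal A_kF_{k-1}=i\omega F_{k-1}$ holds if and only if $b_k(f,g)=i\omega(f,g)$ for all pullbacks $g$ of functions in $C^1_c(\Omega_{k-1})$. In that case, $f\in\mathcal V_k$ if $\omega=0$, and $\mathbb E[f\mid\mathcal F_k]=0$ otherwise.*

**Proof.** Let $g\in\mathcal V_{k-1}$, with reduced functions $G_j$. At a step $j<k$, expand $\nabla_{z_k}F_{j-1}\wedge\nabla_{z_k}\bar G_{j-1}$ using (A3). The terms linear in $\nabla_{z_k}R_j$ average to zero, and the quadratic term vanishes identically. All the wedge products are integrable by (A4). Thus
$$b_k(f,g)=\int\nabla_{z_k}F_{k-1}\wedge\nabla_{z_k}\bar G_{k-1}\,d\nu_{k-1}.$$
If $g\in\mathcal V_k$, the integrand is $\mathcal A_kF_{k-1}$ times a function constant on orbits. It averages to zero, which proves the first claim.

By properness, pullbacks of functions in $C_c^1(\Omega_{k-1})$ are bounded elements of $\mathcal V_{k-1}$. For these, integration by parts gives $b_k(f,g)=\int(\mathcal A_kF_{k-1})\bar G_{k-1}\,d\nu_{k-1}$. This proves the equivalence. The remaining claims follow by integrating the equation along orbits. □

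### C.3. Planar Estimates

Fix $k$ and $\xi$. Let $u=h_{k-1}(\xi,\cdot)-\min h_{k-1}(\xi,\cdot)$ and $Z=\int e^{-u}dz_k$. Write $\mathbb E_\xi$ for expectation under the conditional density $e^{-u}/Z$, which is at most $1/Z$. Convexity and $\operatorname{area}\{u\le1\}\le eZ$ give the first estimate below, and integration over levels gives the second:
$$\operatorname{area}\{u\le E\}\le eZ(1+E)^2,\qquad\int_{u\ge E}e^{-u}dz_k\le CZ(1+E)^2e^{-E}. \tag{A5}$$
In particular, $\mathbb E_\xi(1+u)^4\le C$ and $\mathbb E_\xi R_k^2\le CZ$.

## Appendix D. Proof of Proposition 1

First, the set of unit vectors rotating at level $k$ is closed under weak $H^1$ limits. To see this, let $f_N\rightharpoonup f$ have frequencies $\omega_N$. The convergence is strong in $L^2$. Testing with a $g$ as in Lemma A2 for which $(f,g)\ne0$ shows that $\omega_N$ is bounded. Hence $f$ satisfies the equation with a limiting frequency. Since $\mathbb E[f\mid\mathcal F_k]=0$ and $f\ne0$, this frequency is not zero.

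Suppose now that $\Psi<\gamma$ for every choice of the $a_j$. For each choice, there are a real $\omega$ and a mean-zero unit vector $f$ with $\|(\mathcal L_\alpha+i\omega)f\|_2\le\gamma$. Taking real parts in (2) gives $\mathcal E(f)\le\gamma$. Put $[g]=\|g\|_\infty+\|\nabla g\|_2$ and $\varrho=(1+|f|^2)^{-1}$. With $k=0$, and a constant $K_\gamma$ depending only on $\gamma$, all bounded $g\in\mathcal V_k$ satisfy
$$\Big|\sum_{j>k}a_jb_j(f,g)-i\omega(f,g)\Big|\le K_\gamma[g], \tag{A6}$$
$$\Big|\sum_{j>k}a_jb_j(\varrho,g)\Big|\le K_\gamma[g]. \tag{A7}$$
The first estimate follows from (2). For the second, it suffices to take $g$ real and test (A6) with $gf\varrho^2$. Indeed, $[gf\varrho^2]\le C(1+\sqrt\gamma)[g]$, the number $(f,gf\varrho^2)$ is real, and
$$\operatorname{Re}b_j(f,gf\varrho^2)=-\tfrac12b_j(\varrho,g).$$
The last identity holds because $\nabla_{z_j}f\wedge\nabla_{z_j}\bar f$ is imaginary and $\nabla\varrho=-\varrho^2\nabla|f|^2$.

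We prove the following statement by induction on $k$.

**$(S_k)$** For all $a_{k+1},\dots,a_p>0$, there is a mean-zero unit vector $f$ with $\mathcal E(f)\le\gamma$ such that $\varrho\in\mathcal V_k$ and (A7) holds. Moreover, either $f$ is rotating at a level at most $k$, or $f\in\mathcal V_k$ and (A6) holds for some real $\omega$.

We have just proved $(S_0)$. Fix $a_{k+1},\dots,a_p$, and apply $(S_{k-1})$ with $a_k=N\to\infty$. Along a subsequence, $f_N\to f$ and $\varrho_N\to\varrho=(1+|f|^2)^{-1}$, weakly in $H^1$ and strongly in $L^2$. The limit $f$ is a mean-zero unit vector with $\mathcal E(f)\le\gamma$.

Dividing (A7) by $N$ shows that $b_k(\varrho,g)=0$ for bounded $g\in\mathcal V_{k-1}$. Hence $\varrho\in\mathcal V_k$ by Lemma A2. For $g\in\mathcal V_k$, the term $Nb_k(\varrho_N,g)$ is exactly zero, so (A7) passes to the limit.

If infinitely many $f_N$ are rotating at levels below $k$, so is $f$. Otherwise, we may assume that $f_N\in\mathcal V_{k-1}$ satisfies (A6) with some $\omega_N$. Divide by $N$ and test with a $g$ for which $(f,g)\ne0$. This shows that $\omega_N/N$ has a finite limit $\omega'$ along a subsequence, and then $\mathcal A_kF_{k-1}=i\omega'F_{k-1}$.

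If $\omega'\ne0$, then $f$ is rotating at level $k$. If $\omega'=0$, then $f\in\mathcal V_k$. In that case, $Nb_k(f_N,g)=0$ for $g\in\mathcal V_k$. Choosing a bounded such $g$ with $(f,g)\ne0$ shows that $\omega_N$ is bounded, so (A6) passes to the limit along a subsequence. This proves $(S_k)$.

In $(S_p)$, the condition $\varrho\in\mathcal V_p$ gives $|f|\in\mathcal V_p$. This contradicts the hypothesis. □

## Appendix E. Proof of Proposition 2

We may take $f$ real. Write $F=F_p$, $\nu=\nu_p$ and $\Gamma=\sum_{k\le n}\Gamma_k$, so that $\mathbb E\Gamma=\mathcal E(f)$. The coordinate $y_n$ of $\Omega_p$ is present only for odd $d$; the terms involving it are omitted for even $d$.

Let $z_*$ minimize $U$, and put $H=U-U(z_*)$. This is also a convex function on $\Omega_p$. Since $\mathbb EH\le\mathbb E[(z-z_*)\cdot\nabla U]=d$, the convex set $B=\{H<2d\}\subset\Omega_p$ has $\nu(B)\ge1/2$. Let $\mu=\nu(\cdot\mid B)$.

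### E.1. Reduction to $B$

Every affine function $\ell$ on $\mathbb R^d$ satisfies
$$|\ell|\le C(1+H/d)\,\|\ell\|_{2d}. \tag{A8}$$
To prove this, put $S_E=\{H\le E\}\subset\mathbb R^d$. Convexity gives $S_E-z_*\subset(E/d)(S_d-z_*)$ for $E\ge d$. Hence
$$\int e^{-H}dz=\int_0^\infty e^{-E}|S_E|\,dE\le(1+d!/d^d)|S_d|\le2|S_d|.$$
Let $z'$ maximize $|\ell|$ on $S_d$. On $\frac34z'+\frac14S_d$ we have $|\ell|\ge|\ell(z')|/2$, and this set has probability at least $(4e)^{-d}/2$. This proves (A8) on $S_d$, and the inclusion extends it to $\mathbb R^d$.

Combining (A8) with (F1), applied to each unit linear combination of the $\ell_k$ or of the centered coordinates, gives
$$\sum_{k\le n}\ell_k^2\le C\sigma^2(d+H)^2,\qquad\sum_{k\le n}v_k\le C\sigma^2(d+H)^2,\qquad\operatorname{diam}S_{2d}\le Cd\sigma_d. \tag{A9}$$
Moreover, $r_k\le\operatorname{diam}S_H$. Indeed, by Appendix C.1, the planar set of area $r_k^2$ lies in the projection of $S_H$ onto the $k$th plane.

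Let $\mathcal D=\sum_kr_k\partial_{r_k}+(y_n-y_n(z_*))\partial_{y_n}$ generate dilations of the cone $\Omega_p$ about $w_*=(0,y_n(z_*))$. The images of points tending to $z_*$ tend to $w_*$, and their energies tend to zero. Convexity therefore gives $\mathcal DH\ge H$. Lemma A1 and (A9) give
$$|\mathcal DF|\le C\sigma(d+H)\sqrt\Gamma .$$

Put $G=F-\int Fd\mu$ and $\phi(H)=1/(d+H)$. On each ray from $w_*$, the measure $\nu$ has density proportional to $s^{d-1}e^{-H}$. Integrate the derivative of $s^d\phi e^{-H}G^2$ along the ray. Since $G\in L^2(\nu)$, the boundary terms vanish along suitable sequences at both ends of almost every ray. We obtain
$$\mathbb E\Big[G^2\,\frac{H-d}{H+d}\Big]\le\mathbb E\big[G^2\big((\phi-\phi')\mathcal DH-d\phi\big)\big]=2\,\mathbb E[\phi\,G\,\mathcal DG]\le C\sigma\|G\|_2\sqrt{\mathcal E(f)}.$$
The ratio on the left is at least $1/3$ off $B$ and at least $-1$ on $B$. By Young's inequality,
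$$\operatorname{Var}f\le8\operatorname{Var}_\mu F+C\sigma^2\mathcal E(f). \tag{A10}$$

### E.2. Frame (b)

For odd $d$, multiply $\mu$ by $\exp(-\ell_n^2/(2\sigma^2d^2))$ and normalize. By (A9), this changes the density by a factor between $c$ and $C$. The potential of $\mu$ is $h_p-\sum_k\log r_k$, so the resulting Hessian is at least $\operatorname{diag}(r_1^{-2},\dots,r_p^{-2},(\sigma d)^{-2})$. Then (F4), Lemma A1 and (A9) give
$$\operatorname{Var}_\mu F\le C\int\Big(\sum_k|r_k\partial_{r_k}F|^2+\sigma^2d^2|\partial_{y_n}F|^2\Big)d\mu\le C\sigma^2d^2\mathcal E(f).$$
With (A10), this proves the claim.

### E.3. Frame (a)

**Moments.** For a suitable $Q=C\sigma^2(\log d)^5\ge\sigma^2$,
$$\big\|\max_k\ell_k^2\big\|_{L^j(\pi(\cdot\mid H<2d))}\le Qj\quad\text{for all integers }j\ge1. \tag{A11}$$
For $j\le d$, increase the exponent to $j'=\max\{j,\lceil\log d\rceil\}$, bound the left side by $2n^{1/j'}\max_k\|\ell_k\|_{2j'}^2$, and use Lemma 1(a). For $j>d$, use (A8) and Lemma 1(a). By conditional Jensen, $q=Q+\max_kv_k$ satisfies $\|q\|_{L^j(\mu)}\le2Qj$.

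**Change of variables.** By (A9), we can choose $r_*=Cd\sigma_d\ge e\sigma$ with $r_k\le r_*$ on $B$. Put
$$L=\log(r_*/\sigma)\le C\log(d\kappa),\qquad s_k=\sqrt L\,(r_k/r_*)^{1/L}\quad(k\le p).$$
For odd $d$, put $s_n=\ell_n/\sqrt{eQ}$. Since $h_p$ is convex and increasing in the $r_k$, and $L\ge1$, both $h_p$ and $B$ remain convex in these coordinates. The potential of $\mu$ becomes
$$h_p-(2L-1)\sum_{k\le p}\log s_k .$$
As $s_k^2\le L$, the logarithmic terms contribute at least $1$ to each of the first $p$ diagonal entries of the Hessian. We also have $\partial_{s_k}=e\sqrt L\,r_k^{1-1/L}\sigma^{1/L}\partial_{r_k}$ for $k\le p$, and $r_k^{1-1/L}\sigma^{1/L}\le\max\{r_k,\sigma\}$. The bounds of Lemma A1 thus give
$$|\nabla_sF|^2\le CLq\,\Gamma. \tag{A12}$$

**Isoperimetry.** For even $d$, the hypothesis of (F5) follows from (F4). For odd $d$, (F4) gives Gaussian concentration for $\mu'\propto e^{-s_n^2/2}\mu$. Summing the exponential series with (A11) gives $\int e^{s_n^2/2}d\mu\le2$. By Cauchy–Schwarz, $\mu(S)\le\sqrt{2\mu'(S)}$ for every Borel set $S$. Hence (F5) applies to $\mu$ in this case too.

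**A weighted Poincaré inequality.** Let $G$ be the positive or negative part of $F$ minus its $\mu$-median. For $j\ge1$, set
$$\lambda_j=\inf\{\lambda\ge0:\mu(G>\lambda)\le2^{-j}\},\qquad\delta_j=\lambda_{j+1}-\lambda_j,\qquad B_j=\{\lambda_j<G<\lambda_{j+1}\}.$$
Then $\lambda_1=0$ and $\mu(B_j)\le2^{-j}$. Hölder's inequality with exponent $j$ gives $\int_{B_j}q\,d\mu\le4Qj2^{-j}$. By (F5), the coarea formula and Cauchy–Schwarz,
$$c\,2^{-j}\sqrt j\,\delta_j\le\int_{B_j}|\nabla_sG|\,d\mu\le\Big(4Qj2^{-j}\int_{B_j}\frac{|\nabla_sG|^2}q\,d\mu\Big)^{1/2}.$$
Using $\lambda_{j+1}^2\le C\sum_{i\le j}2^{(j-i)/2}\delta_i^2$, we conclude that
$$\int G^2d\mu\le\sum_j2^{-j}\lambda_{j+1}^2\le C\sum_j2^{-j}\delta_j^2\le CQ\int\frac{|\nabla_sG|^2}q\,d\mu .$$
By (A12), $\operatorname{Var}_\mu F\le CQL\,\mathcal E(f)$. With (A10), this proves the claim.

### E.4. Frame (c)

Use the notation of Appendix C.3, and put $s^2=\mathbb E_\xi\ell_k^2$ and $s'^2=\mathbb E_\xi\ell_k'^2$. The parallelogram $\{|\ell_k|\le2s,\ |\ell'_k|\le2s'\}$ has area $16ss'$ and conditional probability at least $1/2$. Hence $Z\le32ss'$, and so $\mathbb Er_k^2\le C\sigma^2$.

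The measure on $\mathbb R^d$ with density proportional to $\exp(-h_p(|z_1|,\dots,|z_p|,y_n))$ is log-concave. By symmetry its covariance is diagonal, with entries at most $C\sigma^2$. It satisfies (F6), and $\nu$ is its image under a 1-Lipschitz map. By Lemma A1,
$$\operatorname{Var}f\le C\sigma^2\int|\nabla F|^2d\nu\le C\sigma^2\mathcal E(f).\qquad\square$$

## Appendix F. Proof of Proposition 3

Let $f$ be rotating at level $k$. Fix $\xi$ outside a null set, and use the notation of Appendix C.3. Write $(x,y)=z_k$ and $F=F_{k-1}(\xi,\cdot)$, and let $(x_0,y_0)$ minimize $u$.

Parametrize the punctured plane by the energy $E=u$ and the orbit time $t$, measured from a fixed ray. These are local $C^1$ coordinates with
$$dx\,dy=dE\,dt,\qquad\partial_y=x_t\partial_E-x_E\partial_t .$$
We have $F=\varphi(E)e^{i\omega t}$ with $\varphi$ locally absolutely continuous. On the open set $\{\varphi\ne0\}$, the period satisfies $e^{i\omega T}=1$. There $T$ is locally constant and $|\omega|T\ge6$. Put
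$$P(E)=\int_0^T|\partial_yF|\,dt=\int_0^T|\varphi'x_t-i\omega\varphi x_E|\,dt,\qquad M(E)=\langle|x-x_0|\rangle .$$
Let $W(E)\ge M(E)$ be the width of the orbit in the $x$ direction.

We bound $P$ below in two ways on $\{\varphi\ne0\}$. First, multiply $\varphi'x_t-i\omega\varphi x_E$ by $\bar\varphi/|\varphi|$ and take the real part. Since $\int_0^T|x_t|dt=2W$,
$$P\ge2W\,\big||\varphi|'\big| .$$
Second, multiply it by $\operatorname{sign}(x-x_0)$ and integrate over a period. The term with $x_t$ vanishes, so
$$P\ge|\omega|T\,|\varphi|\,|M'|\ge6\,|\varphi|\,|M'|.$$
The derivatives of $|\varphi|$ and $|\varphi|M$ vanish almost everywhere on $\{\varphi=0\}$. Thus $|(|\varphi|M)'|\le P$ almost everywhere.

The function $W$ is increasing and tends to zero as $E\downarrow0$. For $E<E_1$, the first bound gives $W(E)|\varphi(E)|\le W(E)|\varphi(E_1)|+\int_0^{E_1}P$. Letting $E\downarrow0$ and then $E_1\downarrow0$ shows that $|\varphi|M\to0$. Therefore
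$$|\varphi(E)|\,M(E)\le\int_0^EP=\int_{u\le E}|\partial_yF|\,dx\,dy .$$
Multiply by $Te^{-E}/Z$ and integrate over $E$. Fubini's theorem and (A5) give
$$\mathbb E_\xi\big[|F|\,|x-x_0|\big]\le CZ\,\mathbb E_\xi\big[(1+u)^2|\partial_yF|\big]\le CZ\big(\mathbb E_\xi|\partial_yF|^2\big)^{1/2}. \tag{A13}$$

Put $s^2=\mathbb E_\xi\ell_k^2$ and $D=\{|x-x_0|>Z/(32s)\}$. The complement of $D$ is covered by $\{|\ell_k|>2s\}$ and a rectangle of area $Z/4$. Each has conditional probability at most $1/4$. By (A13),
$$\mathbb E_\xi[|F|1_D]\le Cs\,\big(\mathbb E_\xi|\partial_yF|^2\big)^{1/2}.$$
Integrating over $\xi$ and using (A4), we obtain $\pi(D)\ge1/2$ and $\mathbb E[|f|1_D]\le C\sigma\sqrt{\mathcal E(f)}$. Finally,
$$\tfrac12\mathbb E|f|\le\mathbb E[|f|1_D]+\sqrt{\operatorname{Var}|f|},\qquad\|f\|_2^2=(\mathbb E|f|)^2+\operatorname{Var}|f|.\qquad\square$$

## Appendix G. Proof of Theorem 2

### G.1. Conserved Functions Bound the Rate

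**Lemma A3.** *If $g\in C_c^\infty(\mathbb R^d)$ is real, nonzero and satisfies $J\nabla U\cdot\nabla g=0$, then (3) implies $\rho\le\log(4K)\,\mathcal E(g)/\operatorname{Var}g$.*

**Proof.** Center and normalize $g$, and put $g_t=P_t^*g$. Then $\frac d{dt}(g_t,g)=-\mathcal E(g_t,g)$ and $\int_0^\infty\mathcal E(g_t)dt\le1/2$. Hence
$$\|g_t\|_2\ge(g_t,g)\ge1-\sqrt{t\,\mathcal E(g)/2}.$$
Apply (3) to $\mu_0=(1+\epsilon g)\pi$, with $\epsilon$ small, at time $t=1/(2\mathcal E(g))$. □

For a general $g$, (2) gives $|\frac d{dt}(g_t,g)|^2\le(1+\alpha^2)\mathcal E(g_t)\mathcal E(g)$. The same argument, optimized over $g$, proves the bound in Remark 1.

### G.2. A Property of Skew-Symmetric Matrices

Split $\mathbb R^d=\mathbb R^{d-k}\times\mathbb R^k$, let $\Pi$ be the projection onto the second factor, and put $D_S=\operatorname{diag}(SI_{d-k},I_k)$.

**Lemma A4.** *Let $k<d/2$ and $N>1$. For every skew matrix $J$, there are $S\in\{1,N,\dots,N^{d^3}\}$ and a nonzero real subspace $W$, invariant under $D_SJD_S$, on which $|\Pi v|^2\le2k^2|v|^2/N$.*

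**Proof.** The conclusion is preserved under limits of $J$, so we may assume that $J$ has rank $2p$. Take an orthonormal eigenbasis of $D_SJD_S$ consisting of $\zeta_i,\bar\zeta_i$ for $1\le i\le p$ and, for odd $d$, a real kernel vector $\zeta_0$. Let $w_i>0$ be the squared modulus of the eigenvalue of $\zeta_i$, and put $\theta_i=2|\Pi\zeta_i|^2$.

The elementary symmetric polynomial $e_j(w)$ is the sum of the principal minors of order $2j$. These are nonnegative, being squares of Pfaffians. Grouping them by the number $q$ of indices in the second factor gives
$$e_j(w)=\sum_{q=0}^kc_{jq}S^{2(2j-q)},\qquad c_{jq}\ge0,$$
with $c_{jq}$ independent of $S$. Let $\bar q_j$ be the mean of $q$ with these terms as weights.

Multiply the matrix on both sides by $I+\epsilon\Pi$, and differentiate the sum of minors at $\epsilon=0$. Computing once in coordinates and once in the eigenbasis gives
$$\bar q_j=\sum_{i=1}^p\theta_i\,p_j(i),\qquad p_j(i)=\frac{w_ie_{j-1}(w^{(i)})}{w_ie_{j-1}(w^{(i)})+e_j(w^{(i)})},$$
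where $w^{(i)}$ omits $w_i$ and $p_0(i)=0$. We have $\sum_ip_j(i)=j$, and $p_j(i)$ is nondecreasing in $j$ by Newton's inequalities. Therefore
$$\bar q_0=0,\qquad\bar q_j-\bar q_{j-1}\ge\min_i\theta_i,\qquad\bar q_p=\sum_i\theta_i .$$

The ratio of two nonzero terms in the same $e_j$ lies in $(1/N,N)$ for at most one of the $d^3+1$ values of $S$. There are at most $d^3$ such pairs in total. We can thus choose $S$ so that in every $e_j$ one term exceeds each other term by a factor of at least $N$. Its index $q_j\in\{0,\dots,k\}$ satisfies $|\bar q_j-q_j|\le k^2/N$.

If $q_j\le q_{j-1}$ for some $j$, then some $\theta_i\le2k^2/N$. Take for $W$ the span of the real and imaginary parts of $\zeta_i$. Otherwise $p\le q_p\le k<d/2$, so $d$ is odd and $q_p=k$. Then $|\Pi\zeta_0|^2=k-\bar q_p\le k^2/N$, and we take $W=\mathbb R\zeta_0$. □

### G.3. The Target

Put $N=\tau^\eta\ge2$. On $\mathbb R^d$, define
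$$V_i(w)=2^i\sqrt{1+|D_{N^i}w|^2}-c_i\quad(0\le i\le d^3),\qquad V_{d^3+1}(w)=|w|^2-c_{d^3+1}.$$
The constants are chosen recursively. Let $c_0=0$ and $R_i=N+c_i$, and take $c_{i+1}\ge c_i$ so large that $V_{i+1}\le V_0-2$ on $\{|w|\le2R_i\}$.

On the shell $\mathcal S_i=\{R_i\le|D_{N^i}w|\le2R_i\}$, the function $V_i$ exceeds every other $V_j$ by at least $2$. For $j<i$, this holds because $V_i-V_j\ge2^{i-1}R_i-c_i\ge2$. For $j>i$, it follows from the choice of $c_j$.

Let $V$ be the expectation of $\max_i(V_i+\epsilon_i)$, where the $\epsilon_i$ are independent with a smooth even density supported in $[-1,1]$. This is a smooth, convex, nondecreasing function of the $V_i$ whose partial derivatives sum to one. Hence $\nabla^2V\succ0$. Moreover, $V=V_i$ on $\mathcal S_i$, and $V=V_{d^3+1}$ outside a compact set. Thus
$$U(z)=V(D_{1/\sqrt\tau}\,z)$$
satisfies Assumptions 1 and 2.

We have $V\ge V_0$, with equality on $\{|w|\le2N\}$. By dominated convergence, the covariance of the probability measure proportional to $e^{-V}$ tends to a positive multiple of $I$ as $N\to\infty$. This proves the first claim of the theorem. All the shells lie in $\{|w|\ge N\}$, so they have probability at most $1/2$ for large $N$.

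Given $\alpha$ and $J$, apply Lemma A4 to $D_{1/\sqrt\tau}JD_{1/\sqrt\tau}$, obtaining $S=N^i$ and $W$. Put $B=D_{S/\sqrt\tau}$ and $v=Bz$. Note that $S^2/\tau\le1/N$, so $\|B\|_{\rm op}\le1$. On the $i$th shell, $U=2^i\sqrt{1+|v|^2}-c_i$, and the flow $\dot z=J\nabla U$ reads
$$\dot v=2^i(1+|v|^2)^{-1/2}BJB\,v .$$
It conserves $|v|$ and $\operatorname{dist}(v,W)$, because $BJB$ is skew and preserves $W$.

Fix a smooth cutoff $\psi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Define
$$\phi=\psi\Big(\frac{2|v|}{R_i}-3\Big)\,\psi\Big(\frac{\sqrt N\operatorname{dist}(v,W)}{R_i}\Big),\qquad g=e^{U/2}\phi .$$
Then $g$ is smooth, supported in the shell, and conserved by the flow. The function $\phi$ equals one on a fraction at least $1/C_d$ of the volume of its support. On that support,
$$|\nabla_v\phi|^2\le\frac{CN}{R_i^2}\le\frac CN,\qquad|B\nabla_vU|^2\le4^i\Big(\frac{S^2}\tau+\frac{|\Pi v|^2}{|v|^2}\Big)\le\frac{C_d}N .$$
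Consequently,
$$\frac{\mathcal E(g)}{\|g\|_2^2}=\frac{\int|B(\nabla_v\phi+\frac12\phi\nabla_vU)|^2dv}{\int\phi^2dv}\le\frac{C_d}N .$$
The support of $g$ has probability at most $1/2$, so $\operatorname{Var}g\ge\|g\|_2^2/2$. Lemma A3 gives the second claim. □
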